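# The Exact Price of Efficient Sequential Modeling for Constrained Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless source over $m$ symbols is known to lie in a convex set $\mathcal S$. We determine how much of this knowledge a polynomial-time predictor can be guaranteed to use. Let $U=\frac m2\log\frac nm$ be the leading term of the unconstrained redundancy, and let $\rho U$ be the minimax redundancy of $\mathcal S$. For large alphabets with $m=o(n)$, the best polynomial-time guarantee is $(\psi(\rho)+o(1))U$, where
$$\psi(\rho)=\inf_{J=0,1,2,\dots}\left(J\rho/2+2^{-J}\right).$$
One algorithm attains this bound for every convex class and every individual sequence. The matching lower bound holds already on average. It is unconditional when $\mathcal S$ is given by an optimization oracle, and it holds for explicit polytopes if local pseudorandom generators exist. In particular, no efficient predictor is always within a constant factor of minimax. The loss comes from working sequentially: a polynomial-time block code attains $(\rho+o(1))U$ for every convex class.

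## 1 Introduction

A universal model can be presented as a code for whole sequences, or as a rule that assigns a probability to the next symbol. When computation is free, the two forms are interchangeable, and Shtarkov's normalized maximum likelihood distribution [22] is optimal for both. When computation matters, one needs a rule such as the add-1/2 estimator of Krichevsky and Trofimov (KT) [14]. That rule is nearly optimal for the class of all memoryless sources, but it ignores any prior knowledge about the symbol probabilities.

Let $\Theta$ be the simplex of distributions on $\{1,\dots,m\}$, and write $P_\theta(x^n)=\prod_t\theta_{x_t}$. The *average* and *worst case* minimax redundancies of a class $\mathcal S\subseteq\Theta$ are
$$\bar R_n(\mathcal S)=\min_Q\sup_{\theta\in\mathcal S}\mathbf E_\theta\log\frac{P_\theta(X^n)}{Q(X^n)},\qquad R_n^*(\mathcal S)=\min_Q\sup_{\theta\in\mathcal S}\max_{x^n}\log\frac{P_\theta(x^n)}{Q(x^n)}.$$
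Logarithms are natural unless a base is shown. Put
$$L=\log(n/m),\qquad U=mL/2 .$$
If $m\to\infty$ and $m=o(n)$, both redundancies of $\Theta$ are asymptotic to $U$ [6, 18, 23]. A convex constraint can reduce them greatly, as monotonicity does [20].

Shamir, Tjalkens and Willems [21] gave a low-complexity estimator for a binary source whose parameter lies in an interval, and pointed to larger alphabets as the next step. Drmota, Shamir and Szpankowski [6] treated convex polytopes $\mathcal S$. For fixed $m$ and $\mathcal S$ they computed the redundancy precisely and gave a constrained KT estimator that is optimal up to a constant. The constant depends on $m$ and $\mathcal S$, and each update is a ratio of two $(m-1)$-dimensional integrals whose integrands need not be log-concave. This leaves open the question behind both papers: *on a large alphabet, can an efficient sequential estimator collect the saving that a constraint offers?*

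We show that in general it can collect only part of the saving, and we determine which part. Theorem 1 gives a polynomial-time predictor for all convex classes. Theorem 2 shows that its leading term cannot be improved for any value of $\rho$. Theorem 3 shows that efficient block codes collect the whole saving. To our knowledge, no earlier polynomial-time predictor or code has a guarantee in terms of the minimax redundancy of an arbitrary convex class of memoryless sources.

Several earlier ideas enter. Mourtada [17] expressed the minimax regret of convex Gaussian classes through volumes. Kalai and Vempala [13] computed Bayesian mixtures by log-concave sampling. Oracle lower bounds for convex bodies go back to work on volume computation [2]. A pseudorandom string followed by its seed is easy to compress and hard to predict. This fact underlies next-block pseudoentropy [10] and the separation of Mazor, Morgan and Pass [16]. Our lower bound reproduces the effect inside a *convex* class of *memoryless* sources, where there is no "later" part of the sequence in which to put a seed.

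In other settings, Gatmiry, Schneider and Jegelka [7] obtain instance-optimal online linear optimization in exponential time. Bhatt, Haghtalab and Shetty [3] ask about tradeoffs between regret and computation in probability assignment with side information. Han, Jiang and Wu [11] prove conditional hardness of prediction for hidden Markov models.

Section 2 states the results and the algorithm. Section 3 contains the proofs, with the supporting lemmas proved in the Appendix.

## 2 Main Results

The class $\mathcal S\subseteq\Theta$ is nonempty, compact and convex. It is given by an *oracle* that returns a maximizer of any rational linear function over $\mathcal S$, to any requested accuracy. Linear programming supplies such an oracle for a polytope described by vertices, by inequalities, or by inequalities with auxiliary variables (an *extended formulation*).

A *predictor* is a randomized algorithm that knows $m$ and $n$ and outputs a distribution $Q(\cdot\,|x^t)$ after reading each prefix $x^t$. For fixed random bits it defines a distribution $Q$ on sequences. Its *redundancy* on $\mathcal S$ is $\sup_{\theta\in\mathcal S}\mathbf E_\theta\log(P_\theta/Q)$, where the expectation includes the random bits.

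Throughout, $L$ exceeds a large absolute constant, and constants in $O(\cdot)$ are absolute. The function
$$\psi(\rho)=\inf_{J=0,1,2,\dots}\left(\frac{J\rho}{2}+2^{-J}\right)$$
satisfies $\psi(2^{-J})=(1+J/2)2^{-J}$ and is linear between these points.

**Theorem 1.** *Let $\log n\le m$. There is a predictor, running in time polynomial in $n$, such that for every $\mathcal S$, with probability at least $1-2^{-n}$,*
$$\max_{x^n}\sup_{\theta\in\mathcal S}\log\frac{P_\theta(x^n)}{Q(x^n)}\le\psi\!\left(\frac{\bar R_n(\mathcal S)}{U}\right)U+O\!\left(m\sqrt{L\log L}\right).$$

For explicit polytopes, our converse uses a standard assumption: the existence of local pseudorandom generators with polynomial stretch [1, 8, 12].

**Assumption A.** There are a constant $\lambda$ and maps $G:\{0,1\}^k\to\{0,1\}^{k^2}$, for all large $k$, with two properties. Each output bit depends on at most $\lambda$ input bits. Polynomial-size circuits distinguish the output on a uniform seed from a uniform string only with negligible advantage.

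The exponent 2 is immaterial, since any stretch $k^{1+\delta}$ yields it after a constant number of compositions.

**Theorem 2.**

*(a) Let $m\ge L^4$ and $2L^{-1/5}\le\rho\le1$. For every predictor that makes at most $e^{\sqrt m/8}$ oracle calls, whatever its running time, there is a polytope $\mathcal S$ with an oracle such that*
$$R_n^*(\mathcal S)\le\rho U+O(mL^{4/5}),$$
*while the redundancy of the predictor on $\mathcal S$ is at least $\psi(\rho)U-O(mL^{4/5})$.*

*(b) Suppose Assumption A holds, and fix $\rho\in(0,1]$ and $\eta>0$. There is a sequence of polytopes, with $m\to\infty$, $n$ polynomial in $m$, and rational extended formulations of polynomial size, such that $R_n^*(\mathcal S)\le(\rho+\eta)U$. Every predictor computed by polynomial-size circuits has redundancy at least $(\psi(\rho)-\eta)U$ on all but finitely many of them.*

Theorem 1 bounds a worst case quantity by an average one, and Theorem 2 does the reverse. Hence the same curve $\psi$ governs both notions of redundancy.

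For example, a constraint that halves the redundancy can be guaranteed to save only one quarter in polynomial time, since $\psi(1/2)=3/4$. As $\rho\to0$ we have $\psi(\rho)\sim\frac12\rho\log_2(1/\rho)$. Theorem 1 is within a factor $O(\log\log(n/m))$ of minimax whenever $\bar R_n(\mathcal S)\ge m\sqrt L$. Theorem 2(a) with $\rho=2L^{-1/5}$ exhibits a loss of this order.

An unbounded loss persists for polytopes given without auxiliary variables.

**Corollary 1.** *Under Assumption A, there is no constant $C$ and no predictor that, given linear inequalities defining $\mathcal S\subseteq\Theta$, runs in time polynomial in $n$ and the input size and always has redundancy at most $CR_n^*(\mathcal S)$.*

**Block Codes.** An encoder that sees the entire sequence suffers no first-order loss.

**Theorem 3.** *Let $\log n\le m$. There is a prefix code whose encoder and decoder share random bits and run in time polynomial in $n$, with the following property. For every $\mathcal S$, with probability at least $1-2^{-n}$, every $x^n$ has code length, in nats, at most*
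$$-\log\sup_{\theta\in\mathcal S}P_\theta(x^n)+\bar R_n(\mathcal S)+O(m\log L).$$

**Remark 1.** These are first-order results on the scale $U$. They do not resolve classes whose redundancy is smaller than the error terms, and particular classes may allow better predictors than the worst class with the same $\rho$. We have not optimized the polynomial running times.

**The Algorithm.** A *box* is a set $B=\prod_i[-b_i,b_i]$ with all $b_i>0$. Put $\mathcal S^+=\mathcal S+[-1/n,1/n]^m$.

The building block is a *local mixture* $M_{K,B,H}$ for sequences of length $N$. It depends on a compact convex set $K\subset\mathbb R^m$, a box $B$ and a set $H$ of symbols. Every symbol outside $H$ is replaced by an escape symbol $*$. For $y\in\mathbb R^m$ set
$$q_i(y)=y_i/Z\quad(i\in H),\qquad q_*(y)=1-\sum_{i\in H}q_i(y),\qquad Z=1+\frac{m+1}N .$$
Then $M_{K,B,H}$ is the average of $P_{q(y)}$ over $y$ uniform in $\Omega=\{y\in K+B:q(y)\ge0\}$.

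Let $E$ be the largest power of two not exceeding $\sqrt{L/\log L}$. Put
$$A=e^{L/E},\qquad \tau_j=mA^j,\qquad t_j=\lceil\tau_j\rceil\qquad(0\le j\le E).$$
Thus $t_0=m$ and $t_E=n$. *Epoch* $j$ consists of the times $t_j<t\le t_{j+1}$. Let $a_i^j$ count the symbol $i$ in $x^{t_j}$. Let $B_j$ be the box with half-sides $b_i^j=\sqrt{a_i^j+1}/\tau_j$, and let
$$K_j=\Big\{y\in\mathcal S^+:\ \sum_i\frac{|y_i-a_i^l/t_l|}{b_i^l}\le7mL\ \text{ for all }l\le j\Big\}.\tag{1}$$
The predictor of Theorem 1 works as follows.

1. Predict the first $m$ symbols by Laplace's add-one rule.
2. In epoch $j$, let $H=\{i:a_i^j\ge L^2\}$ and use the local mixture for $K_j$, $B_j/\sqrt A$ and $H$. Split the escape probability among the symbols outside $H$ by an add-$1/L$ rule, restarted in each epoch.
3. Average the resulting distribution on sequences, with equal weights, with $E+1$ others. The $j$-th of these is Laplace's rule restarted at time $t_j$.

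The algorithm does not need to know $\bar R_n(\mathcal S)$.

## 3 Analysis and Proofs

We begin with Theorem 3, whose two lemmas are needed again for Theorem 1. In both proofs we treat local mixtures as exact. Section 4.2 implements them in polynomial time at a cost of one nat.

We use two elementary facts. For a sequence of length $N\le n$ with counts $k=(k_i)$, Laplace's rule satisfies
$$\log\frac{P_\theta}{Q_{\rm Lap}}\le\log\binom{N+m}m-ND(k/N\|\theta),\qquad\log\binom{N+m}m\le m(L+2).\tag{2}$$
Next, suppose that $ND(k/N\|\theta)\le3mL$, and put $z_i=|\sqrt{k_i}-\sqrt{N\theta_i}|$. Since $D(p\|\theta)\ge\sum_i(\sqrt{p_i}-\sqrt{\theta_i})^2$,
$$\sum_iz_i^2\le3mL,\qquad k_i\le2N\theta_i+2z_i^2,\qquad N\theta_i\le2k_i+2z_i^2.\tag{3}$$

### 3.1 Proof of Theorem 3

Write $|K|$ for volume, and define
$$v(K,B)=\log\frac{|K+B|}{|B|}\ge0 .$$
The first lemma bounds the cost of a local mixture by $v$. The second bounds $v$ by the minimax redundancy.

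**Lemma 1.** *Let $\theta\in K\cap\Theta$, $\sum_ib_i\le1/2$ and $\log N\le m$. Partition $H$ into $H_1$ and $H_2$, with $b_i\le\theta_i/2$ on $H_1$. Let $\tilde\theta$ be the distribution that $\theta$ induces on $H\cup\{*\}$. For every sequence of length $N$ over this alphabet, with counts $k_i$,*
$$\log\frac{P_{\tilde\theta}}{M_{K,B,H}}\le v(K,B)+\sum_{i\in H_1}\frac{k_ib_i^2}{\theta_i^2}+\sum_{i\in H_2}\log(2+2Nb_i)+3m .$$

**Lemma 2.** *If $K\subseteq\mathcal S^+$ and $\sum_i\sqrt{n|y_i|+1}/(nb_i)\le\kappa m$ for all $y\in K$, then*
$$v(K,B)\le\bar R_n(\mathcal S)+m\log\big(e(3+2\kappa)\big).$$

Let $k_i$ be the counts of $x^n$, and let $g_i$ be the power of two with $k_i+1\le g_i<2(k_i+1)$. The encoder first sends the integers $1+\log_2g_i$ in Elias's gamma code. Since $\sum_ig_i\le2(n+m)$, Jensen's inequality bounds this header by $O(m\log L)$. Both sides now know
$$b_i=\frac{\sqrt{g_i}}{32n},\qquad K=\Big\{y\in\mathcal S^+:\sum_i\frac{n|y_i|}{g_i}\le7mL\Big\}.$$
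The sequence is sent by arithmetic coding, using the average of Laplace's rule and $M_{K,B,H}$ with $H=\{1,\dots,m\}$.

Fix $\theta\in\mathcal S$. If $nD(k/n\|\theta)>3mL$, then $Q_{\rm Lap}\ge P_\theta$ by (2), and we are done. Otherwise (3) gives $(n\theta_i+1)/g_i\le2+2z_i^2$. Hence $K$ contains $\theta+[-1/n,1/n]^m$.

Apply Lemma 1 with $H_1=\{i:n\theta_i\ge g_i/16\}$. On $H_1$ we have $b_i\le\theta_i/2$ and $k_ib_i^2/\theta_i^2\le1/4$. On $H_2$, (3) gives $g_i\le g_i/4+4z_i^2+2$, so $g_i\le3+6z_i^2$. The sum over $H_2$ is therefore $O(m\log L)$, by Jensen's inequality.

Finally, $\sqrt{n|y_i|+1}/(nb_i)\le32(1+n|y_i|/g_i)$. So Lemma 2 applies with $\kappa=O(L)$ and gives $v(K,B)\le\bar R_n(\mathcal S)+O(m\log L)$. ∎

### 3.2 Proof of Theorem 1

A predictor cannot know the final magnitudes $g_i$ in advance. We show that the current magnitudes carry it through half of the remaining epochs, at a cost of about $\bar R_n(\mathcal S)/2$. For this we need three properties of $v$. Put
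$$\delta(K,B)=v(K,B/A)-v(K,B).$$

**Lemma 3.**

*(a) $v(K,B/\sqrt A)\le v(K,B)+\frac12\delta(K,B)$, and $\delta(K,B)\le m\log A$.*

*(b) If $K'\subseteq K$ and $B'\supseteq B$, then $\delta(K',B')\le\delta(K,B)+m\log64$.*

*(c) If $\sum_i|y_i-p_i|/b_i\le\kappa m$ on $K$ for some $p$, then $v(K,B)\le m\log(e(\kappa+1))$.*

Fix $x^n$ and $\theta\in\mathcal S$. Step 3 of the algorithm costs $\log(E+2)$. If $t_jD(a^j/t_j\|\theta)>3mL$ for some $j$, then by (2) Laplace's rule restarted at $t_j$ gives $x^n$ probability at least $P_\theta(x^n)$. So we may assume that (3) holds at every time $t_j$, with deviations $z_i^j$. We analyze steps 1 and 2. Step 1 costs $O(m)$ by (2).

Since $|t_j\theta_i-a_i^j|\le z_i^j\big(2\sqrt{a_i^j}+z_i^j\big)$, we have
$$|\theta_i-a_i^j/t_j|/b_i^j\le1+2(z_i^j)^2 .$$
Also $b_i^j\ge1/n$. Hence every $K_j$ contains $\theta+[-1/n,1/n]^m$.

Within an epoch, $P_\theta$ factors into the probability of the sequence with escapes and the conditional probability of the escaped symbols. We treat the two factors in turn. Let $k_i$ be the counts in epoch $j$, and let $N\le A\tau_j$ be its length. By (3),
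$$k_i\le4At_j\theta_i+2(z_i^{j+1})^2.\tag{4}$$

**The local mixture.** Here $b_i=b_i^j/\sqrt A$, and $\sum_ib_i\le\sqrt{3/A}\le1/2$. Take $H_1=\{i\in H:t_j\theta_i\ge a_i^j/4\}$. On $H_1$,
$$\frac{b_i^2}{\theta_i^2}\le\frac{32}{At_j\theta_i}\le\frac{128}{L^2}.$$
So $b_i\le\theta_i/2$, and (4) gives $\sum_{H_1}k_ib_i^2/\theta_i^2=O(m)$.

On $H_2$ we have $z_i^j\ge\frac12\sqrt{a_i^j}\ge L/2$. Therefore
$$\log(2+2Nb_i)\le\log\big(8\sqrt A\,z_i^j\big)=O\big((z_i^j)^2/L\big),$$
and these terms also sum to $O(m)$. By Lemma 1, the local mixture costs at most $c_j+O(m)$, where $c_j=v(K_j,B_j/\sqrt A)$.

**The escaped symbols.** Suppose that $r$ symbols lie outside $H$ and occur $N'$ times in the epoch. With $\alpha=1/L$ and $\beta=\lceil m/L\rceil$, the add-$\alpha$ rule gives them probability
$$\frac{\prod_{i\notin H}\alpha(\alpha+1)\cdots(\alpha+k_i-1)}{r\alpha(r\alpha+1)\cdots(r\alpha+N'-1)}\ \ge\ \frac{\prod_{i\notin H}k_i!}{N'!}\binom{n+\beta}{\beta}^{-1}\prod_{i\notin H}\frac{\alpha}{1+k_i}.$$
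The first factor on the right bounds the probability under every memoryless source. Since $L\le m$, the logarithm of the binomial coefficient is $O(m)$. The cost in this epoch is thus at most
$$O(m\log L)+\sum_{i\notin H,\ k_i\ge L^2}\log(1+k_i).$$

A symbol appears in the last sum in at most one epoch, because afterwards it belongs to $H$. For $i\notin H$ we have $\sqrt{t_j\theta_i}\le L+z_i^j$. By (4), the number of escapes over all epochs is then $O(AmL^3)$. By Jensen's inequality the last sums total at most $m\log A+O(m\log L)$. Collecting terms,
$$\log\frac{P_\theta(x^n)}{Q(x^n)}\le\sum_{j<E}c_j+O(mE\log L+mL/E).\tag{5}$$

**Summing the volumes.** By (1) and Lemma 3(c), $v(K_j,B_j)=O(m\log L)$. Lemma 3(a) gives
$$c_j\le\tfrac12\delta(K_j,B_j)+O(m\log L)\le U/E+O(m\log L).\tag{6}$$

Fix $l<E$ with $E-l$ even, and put $h=(E-l)/2$. For $j\ge l$ we have $K_j\subseteq K_l$. We also have $B_j\supseteq A^{l-j}B_l$, because counts never decrease. By Lemma 3(b),
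$$\delta(K_j,B_j)\le\delta(K_l,A^{l-j}B_l)+O(m).$$
The right sides telescope, so
$$\sum_{j=l}^{l+h-1}c_j\le\tfrac12v(K_l,A^{-h}B_l)+O(hm\log L).$$

The box $A^{-h}B_l$ has half-sides $b_i=\sqrt{(a_i^l+1)/(n\tau_l)}$. For $y\in K_l$ put $\zeta_i=|y_i-a_i^l/t_l|/b_i^l$. Then $\tau_l|y_i|\le a_i^l+\zeta_i\sqrt{a_i^l+1}$, and
$$\frac{\sqrt{n|y_i|+1}}{nb_i}=\sqrt{\frac{\tau_l(|y_i|+1/n)}{a_i^l+1}}\le1+\zeta_i .$$
So Lemma 2 applies with $\kappa=1+7L$, and
$$\sum_{j=l}^{l+h-1}c_j\le\tfrac12\bar R_n(\mathcal S)+O(hm\log L).\tag{7}$$

Let $2^J\le E$. Apply (7) with $l=E(1-2^{-i})$ for $i=0,\dots,J-1$, and apply (6) to the last $2^{-J}E$ epochs. This gives
$$\sum_{j<E}c_j\le\frac J2\bar R_n(\mathcal S)+2^{-J}U+O(mE\log L).$$
Allowing larger $J$ lowers the infimum of the main term by at most $U/E$. By the choice of $E$, this and the errors in (5) are $O(m\sqrt{L\log L})$. ∎

### 3.3 Proof of Theorem 2

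In this section the alphabet is $\{0,1,\dots,m\}$, with $L$ and $U$ still defined in terms of $m$. Let $E\ge1024$ be a power of two such that
$$E^5\le L,\qquad E^2\text{ divides }m,\qquad 1/E\le\rho\le1 .$$
Put $\gamma=E^{-2}$, $A=e^{L/E}$ and $t_j=\lceil mA^j\rceil$.

Each epoch will have a secret key $(u,w)$. The vector $u$ supplies the digits of $\theta$ that the data reveal in that epoch. The sparse vector $w$, which would help to locate the key, becomes visible only afterwards. To hide the keys, the class must contain many decoys. A decoy has a dense $w$, which masks the rare symbols, and this keeps the minimax redundancy small.

**Definition.** A polytope $\Pi\subseteq[0,1]^m\times[0,1]^m$ is a *lock* if there are at most $2^m$ affine subspaces of $\mathbb R^{2m}$, each of dimension at most $3\gamma m$, with the following property. For every $(u,w)\in\Pi$ there are $\alpha\in[0,1]$ and $u'\in[0,1]^m$ such that

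- $(u',w)$ lies in one of the subspaces;
- $\|u-u'\|_\infty\le\alpha$;
- $w_i\ge\alpha/A$ for all but at most $\gamma m$ indices $i$.

A *key* is a point $(u,w)\in\Pi$ for which $w$ has at most $2\gamma m$ nonzero coordinates.

**The class.** For $1\le i\le m$, let $l$ be the least nonnegative integer with $i\le2^l\rho m$. Put $s_i=2^{-l}E$ and $j_i=E-s_i$. Symbol $i$ will carry new digits in the last $s_i$ epochs. With $J=\lceil\log_2(1/\rho)\rceil$,
$$\frac1E\sum_is_i=2^{-J}m+\sum_{l<J}2^{-l-1}\lfloor2^l\rho m\rfloor\ge m\psi(\rho)-1.\tag{8}$$

Given locks $\Pi_0,\dots,\Pi_{E-1}$, let $\mathcal S$ be the polytope of all $\theta$ with $\theta_i=y_i/(6Em)$ for $i\ge1$, where
$$y_i=A^{-j_i}+\sum_{j=j_i}^{E-1}A^{-(j_i+j)/2}u_i^j+\sum_{j=0}^{E-1}A^{-j-2}w_i^j,\qquad(u^j,w^j)\in\Pi_j.\tag{9}$$
Symbol 0 takes the remaining probability. Since $y_i\le3E$, we have $\theta_0\ge1/2$.

**Lemma 4.** *For any locks, $R_n^*(\mathcal S)\le\rho U+O(U/E)$.*

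We record one estimate for vectors $y,y'\in(0,3E]^m$ and the corresponding distributions. If $(y_i-y_i')^2\le\varepsilon y_i'$ for all $i$, then
$$\chi^2(\theta\|\theta')\le\frac{\varepsilon}{6E}+2\cdot\frac{3E\varepsilon}{36E^2}\le\frac\varepsilon2,\qquad\text{so}\qquad\sum_{x^t}\frac{P_\theta(x^t)^2}{P_{\theta'}(x^t)}\le e^{t\varepsilon/2}.\tag{10}$$

**Three experiments.** Let $g$ be the largest power of two not exceeding $\sqrt A/L$, and let $\mathcal G=\{0,1/g,\dots,(g-1)/g\}$. We shall draw independent keys $(u^j,w^j)$ with $u^j\in\mathcal G^m$. Let $\theta^*\in\mathcal S$ be the source they define.

Fix an epoch $j$. Let $\theta(u)$ be the distribution given by (9) when $(u^j,w^j)$ is replaced by $(u,\mathbf 1)$. It need not belong to $\mathcal S$. Write $X=X^{t_{j+1}}=(Y,Z)$, where $Y=X^{t_j}$. Put
$$d_j=\#\{i:j_i\le j\},\qquad\Gamma_j=(d_j-3m/E)\log g-4m,$$
and consider the event
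$$F=\big\{P_{\theta(u)}(Z)\le e^{\Gamma_j}Q(Z|Y)\big\}.$$
We estimate its probability in three experiments.

- *Ideal:* $u$ is uniform on $\mathcal G^m$, independent of $Q$ and the other keys, and $X\sim P_{\theta(u)}$.
- *Hybrid:* $u=u^j$ and $X\sim P_{\theta(u^j)}$. Let $p_j$ be the probability of $F$ here.
- *Real:* $u=u^j$ and $X\sim P_{\theta^*}$.

**The ideal experiment.** We claim that here
$$\Pr(F)\le3e^{-m}.\tag{11}$$
Condition on $Q$ and the other keys. Apply (10) to $\theta(u)$ and $\theta(0)$, with $\varepsilon=A^{-j}$ and $t=t_j$. By Markov's inequality, outside an event of probability $e^{-m}$,
$$P_{\theta(u)}(Y)\le e^{2m}P_{\theta(0)}(Y).\tag{12}$$
Let $\mathcal T_u$ be the set of sequences of length $t_{j+1}$ whose type $\hat p$ satisfies $t_{j+1}D(\hat p\|\theta(u))\le2mL$. There are at most $e^{m(L+2)}$ types, so $\Pr(X\notin\mathcal T_u)\le e^{-m}$.

Let $I$ be the set of $i$ with $j_i\le j$ and $w_i^l=0$ for all $l\ne j$. Then $\#I\ge d_j-2m/E$. For $i\in I$ we have $y_i\le3EA^{-j_i}$, whatever $u$ is. So if $u_i\ne u_i'$,
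$$t_{j+1}\Big(\sqrt{\theta_i(u)}-\sqrt{\theta_i(u')}\Big)^2\ge\frac{A}{72E^2g^2}\ge\frac{L^2}{72E^2}.$$
If $\mathcal T_u$ and $\mathcal T_{u'}$ intersect, the left sides sum to at most $8mL$. Then $u$ and $u'$ differ on at most $576E^2m/L\le\gamma m$ indices of $I$. Consequently a given sequence lies in $\mathcal T_u$ for at most a fraction $2^mg^{-(d_j-3m/E)}$ of all $u$.

On $F$, inequality (12) gives $P_{\theta(u)}(X)\le e^{\Gamma_j+2m}P_{\theta(0)}(Y)Q(Z|Y)$. The last product is a distribution that does not depend on $u$. So the probability that $F$, (12) and $X\in\mathcal T_u$ all hold is at most
$$e^{\Gamma_j+2m}\,2^m\,g^{-(d_j-3m/E)}\le e^{-m}.$$
This proves (11).

**From the hybrid to the real experiment.** We show that it suffices to prove
$$p_j\,e^{m/A}\le E^{-2}\qquad\text{for every }j.\tag{13}$$
Apply (10) to $\theta^*$ and $\theta(u^j)$, with $\varepsilon=A^{-j-2}$ and $t=t_{j+1}$. By the Cauchy–Schwarz inequality, the real probability of $F$ is at most $(p_je^{m/A})^{1/2}\le1/E$. The event $P_{\theta^*}(Z)\le e^{-m}P_{\theta(u^j)}(Z)$ has real probability at most $e^{-m}$. Hence $V_j=\log\big(P_{\theta^*}(Z)/Q(Z|Y)\big)$ satisfies
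$$\Pr(V_j\ge\Gamma_j-m)\ge1-2/E.\tag{14}$$

As a log-likelihood ratio, $V_j$ has $\mathbf EV_j\ge0$ and $\Pr(V_j\le-x)\le e^{-x}$. Thus $\mathbf EV_j\ge(1-2/E)(\Gamma_j-m)-1$. The first $m$ symbols contribute a nonnegative expectation. Moreover,
$$\sum_jd_j=\sum_is_i,\qquad L/2-E\log(2L)\le E\log g\le L/2 .$$
Summing over $j$ and using (8), we obtain
$$\mathbf E\log\frac{P_{\theta^*}(X^n)}{Q(X^n)}\ge\psi(\rho)U-O(U/E).\tag{15}$$
Some fixed choice of keys then satisfies (15) as well. It remains to construct locks and keys for which (13) holds.

**Part (a).** Divide the $m$ coordinates into $r=\gamma m$ equal *cells*, and identify $\mathbb R^r$ with the vectors that are constant on cells. Let
$$W=\Big\{w\in[0,1]^r:\sum_c|w_c-\gamma|\le\gamma^2r/2\Big\}.$$
Every $w\in W$ is at least $\gamma/2\ge1/A$ on all but $\gamma r$ cells.

Draw $u^j$ uniformly from $\mathcal G^m$. Independently, draw $w^j\in\{0,1\}^r$ with i.i.d. Bernoulli$(\gamma)$ entries, conditioned on having at most $2\gamma r$ ones. The conditioning event has probability at least $1/2$. Set
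$$\Pi_j=\operatorname{conv}\Big(\big([0,1]^m\times W\big)\cup\{(u^j,w^j)\}\Big).$$
Each point of $\Pi_j$ has the form $(1-\alpha)(u^j,w^j)+\alpha(u'',w'')$ with $w''\in W$. So $\Pi_j$ is a lock, with the single subspace $\{u^j\}\times\mathbb R^r$.

A linear query to $\mathcal S$ splits into one query to each $\Pi_j$. Our oracle returns a fixed maximizer over $[0,1]^m\times W$ unless the key is strictly better. For a query with $w$-part $f$, this requires
$$\langle f,w^j\rangle>\max_{w\in W}\langle f,w\rangle .$$
Let $\pi>0$ be the probability of this event under the unconditioned Bernoulli law, and let $\bar w$ be the mean given the event. Then $\bar w\in[0,1]^r\setminus W$. Following Csiszár [5], we note that $\log(1/\pi)$ is the divergence of the conditional law from the product law. By superadditivity and Pinsker's inequality,
$$\log\frac1\pi\ge2\sum_c(\bar w_c-\gamma)^2\ge\frac{\gamma^5m}2 .$$

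In the hybrid experiment, run the predictor with an oracle that ignores the $j$-th key. This is an ideal experiment, and its queries are independent of $w^j$. With at most $e^{\gamma^5m/4}$ queries, this run differs from the true one with probability at most $2e^{-\gamma^5m/4}$. By (11), $p_j\le5e^{-\gamma^5m/4}$. Since $1/A\le e^{-E^4}\le\gamma^5/8$,
$$p_je^{m/A}\le5e^{-\gamma^5m/8}.$$

Now let $m_0$ and $L_0$ be the parameters in the theorem. Let $E$ be the largest power of two not exceeding $L_0^{1/5}$, and let $m$ be the largest multiple of $E^2$ below $m_0$. Unused symbols get probability zero, and $U$ changes by $O(U/E)$. We have $\gamma^5m\ge\sqrt{m_0}/2\ge L_0^2/2$. So the query bound of the theorem suffices, and (13) holds. Lemma 4 and (15) give part (a).

**Part (b).** Fix $E$ large in terms of $\rho$ and $\eta$, and take $n=m^{2E+1}$. Then $A=m^2$, and the coefficients in (9) are rational.

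**Lemma 5.** *Under Assumption A, for all large $m$ divisible by a suitable constant, there is a lock $\Pi$ with a rational extended formulation of polynomial size. A polynomial-size circuit samples keys $(u,w)$ of $\Pi$ for which $u\in\mathcal G^m$ is indistinguishable from uniform by polynomial-size circuits.*

Take every $\Pi_j$ equal to $\Pi$, so that $\mathcal S$ does not depend on the keys. Given $u$, a polynomial-size circuit can draw the other keys, draw $X\sim P_{\theta(u)}$, run the predictor and test $F$. The ideal and hybrid experiments differ only in the law of $u$. Hence $p_j\le3e^{-m}+o(1)$. Since $m/A=1/m$, condition (13) holds for large $m$. Lemma 4 and (15) give part (b). ∎

### 3.4 Proof of Corollary 1

Take the polytopes of Theorem 2(b), with $(\psi(\rho)-\eta)/(\rho+\eta)>2C$. Their $N$ auxiliary variables lie in $[0,1]$ (see Section 4.4). Turn each variable into a new symbol whose probability is $\varepsilon=(nN)^{-3}$ times its value, taking this mass from symbol 0. The resulting class is defined directly by linear constraints.

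In the bound (16) below, each new symbol adds a factor $1+2\sqrt{n\varepsilon}$. So the bound of Lemma 4 grows by $o(1)$.

A predictor for the new class gives one for the old class, by moving the probability of the new symbols to symbol 0. On sequences without new symbols, corresponding sources have likelihood ratio $1-o(1)$. Hence (14) holds for the new class up to $o(1)$ terms, and (15) follows as before. ∎

## 4 Appendix

### 4.1 Proofs of Lemmas 1–3

**Lemma 1.** Let $\Xi$ be the set of $\xi\in B$ with $0\le\xi_i\le1/N$ on $H_2$ and $|\sum_{H_1}\xi_i|\le1/N$. For $\xi\in\Xi$ we have $\sum_H\xi_i\le Z-1$. Therefore $q_*(\theta+\xi)\ge\tilde\theta_*/Z$, and $q_i(\theta+\xi)\ge\theta_i/Z$ on $H_2$. Also $\theta+\Xi\subseteq\Omega$.

For $\xi$ uniform on $B$, the sum $\sum_{H_1}\xi_i$ is symmetric, unimodal and supported in $[-1/2,1/2]$. So
$$\frac{|\Xi|}{|B|}\ge\frac1N\prod_{i\in H_2}\frac1{2+2Nb_i}.$$
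The set $\Xi$ is invariant under changing the signs of all $H_1$-coordinates at once. For $\xi$ uniform on $\Xi$ and $i\in H_1$, this gives
$$\mathbf E\log(1+\xi_i/\theta_i)=\tfrac12\mathbf E\log(1-\xi_i^2/\theta_i^2)\ge-b_i^2/\theta_i^2 .$$
Restricting the mixture to $\theta+\Xi$ and applying Jensen's inequality,
$$M_{K,B,H}\ge\frac{|\Xi|}{|K+B|}\,Z^{-N}P_{\tilde\theta}\,\exp\Big(-\sum_{i\in H_1}\frac{k_ib_i^2}{\theta_i^2}\Big).$$
Finally, $N\log Z+\log N\le3m$. ∎

**Lemma 2.** A uniformly shifted copy of the lattice $\prod_i2b_i\mathbb Z$ has on average $e^{v(K,B)}$ points in $K+B$. Fix a shift with at least this many. For each such point $z$, choose $y\in K$ and $\theta\in\mathcal S$ with $|z_i-y_i|\le b_i$ and $|y_i-\theta_i|\le1/n$.

Draw $z$ uniformly, and draw $X^n$ from the corresponding $\theta$. Let $\hat z$ be the lattice point nearest to the empirical distribution. The integers $\nu_i=(z_i-\hat z_i)/(2b_i)$ satisfy
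$$\mathbf E\big[|\nu_i|\,\big|\,z\big]\le1+\frac{1/n+\sqrt{\theta_i/n}}{2b_i}\le1+\frac{\sqrt{n|y_i|+1}}{nb_i}.$$
So $\mathbf E\|\nu\|_1\le(1+\kappa)m$. Compare the law of $\nu$ with the one proportional to $\exp(-\|\nu\|_1/(1+\kappa))$. This bounds the entropy of $\nu$ by $m+m\log(3+2\kappa)$. Since $X^n$ and $\nu$ determine $z$,
$$\bar R_n(\mathcal S)\ge I(z;X^n)\ge v(K,B)-m\log\big(e(3+2\kappa)\big).\qquad∎$$

**Lemma 3.** (a) We have $e^{v(K,B/s)}=|sK+B|/|B|$. By Minkowski's theorem on mixed volumes [19], this is a polynomial in $s$ of degree at most $m$ with nonnegative coefficients. The Cauchy–Schwarz inequality gives the first claim, and the degree bound gives the second.

(b) For convex bodies $X\subseteq X'$ and a compact convex set $Y$,
$$\frac{|X'+Y|}{|X'|}\le8^m\,\frac{|X+Y|}{|X|}.$$
Such approximate submodularity of volume is known [4], and Ruzsa's covering argument proves this version. Take a maximal set $T\subseteq Y$ for which the translates $t+X$ are disjoint. Then $\#T\le|X+Y|/|X|$ and $Y\subseteq T+X-X$. Hence
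$$|X'+Y|\le\#T\cdot|2X'-2X'|\le\#T\cdot8^m|X'|,$$
by the Rogers–Shephard inequality $|X'-X'|\le4^m|X'|$ [19].

Now note that
$$e^{\delta(K,B)}=\frac{|AK+B|}{|K+B|}=A^m\frac{|K+B/A|}{|K+B|}.$$
The choice $X=K+B$, $X'=K+B'$, $Y=(A-1)K$ gives $\delta(K,B')\le\delta(K,B)+m\log8$. The choice $X=K'+B'/A$, $X'=K+B'/A$, $Y=(1-1/A)B'$ gives $\delta(K',B')\le\delta(K,B')+m\log8$.

(c) The set $K+B$ lies in a cross-polytope of volume $|B|\,((\kappa+1)m)^m/m!$. ∎

### 4.2 Running Time

We use two standard results about convex bodies that lie in a known ball of radius $\mathrm{poly}(n)$ and contain some ball of radius $1/\mathrm{poly}(n)$.

- Weak optimization and weak separation are equivalent in polynomial time, and either one finds an inscribed ball of radius $1/\mathrm{poly}(n)$. Such oracles can be built in polynomial time for Minkowski sums, and for intersections that contain a ball of that size [9, Chapter 4].
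- Suppose a log-concave function on such a body can be evaluated in polynomial time, is at most 1, and is at least $e^{-\mathrm{poly}(n)}$ on a known ball of radius $1/\mathrm{poly}(n)$. Then the density proportional to it can be sampled within total variation $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$ [15].

Whenever the proofs in Sections 3.1 and 3.2 rely on a local mixture, $K$ contains $\theta+[-1/n,1/n]^m$ and $\Omega$ contains $\theta+[0,1/(32n)]^m$. Both are obtained from $\mathcal S^+$ by sums with boxes and by explicit convex constraints. So the first result applies.

The conditional probability of symbol $i$ is the mean of $q_i(y)\in[0,1]$ under the posterior on $\Omega$. The posterior is proportional to a product of at most $n$ of the affine functions $q_i$, so it is log-concave. Each factor is at least $1/\mathrm{poly}(n)$ on an inscribed ball shrunk by one half. So the second result applies.

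By sampling, estimate all these means within $\varepsilon=1/(4mn)$, with failure probability at most $(2m)^{-n}/n$ per step. Add $\varepsilon$ to each estimate and normalize. Each probability is then at least $(1+1/n)^{-1}$ times its exact value, so the total loss is at most one nat. A union bound over all steps and sequences gives failure probability at most $2^{-n}$.

On other inputs the bodies may be thin or empty. We stop each subroutine at its polynomial time bound and predict uniformly if it fails. Any probability given to an impossible escape can be assigned arbitrarily.

### 4.3 Proof of Lemma 4

By [22], $R_n^*(\mathcal S)$ is the logarithm of the Shtarkov sum $\sum_{x^n}\sup_{\theta\in\mathcal S}P_\theta(x^n)$. This sum is subadditive in the class. For a class with interval constraints $\theta_i^-\le\theta_i\le\theta_i^+$, it is at most
$$e\sqrt n\,\prod_i\Big(1+2\sqrt{n\theta_i^+}-2\sqrt{n\theta_i^-}\Big).\tag{16}$$

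To see this, let $f_\mu$ be the Poisson law of mean $\mu$. The probability of counts $k$ is $n!e^nn^{-n}\prod_if_{n\theta_i}(k_i)$, and $n!e^nn^{-n}\le e\sqrt n$. Also $\sum_k|\partial_\mu f_\mu(k)|\le\mu^{-1/2}$. Integrating gives $\sum_k\sup_{a\le\mu\le b}f_\mu(k)\le1+2\sqrt b-2\sqrt a$, which proves (16).

We cover $\mathcal S$ by such classes. The part of each lock subspace in the unit cube has an $A^{-E}$-net in the maximum norm with at most $(3A^E)^{3\gamma m}$ points. Given a point of $\mathcal S$, take $\alpha_j$ and $(u'^j,w^j)$ from the definition of a lock, and round the latter to the net. Let $\hat y$ be the value of (9) at the rounded points.

Choose the integer $x\in[0,E]$ with
$$A^{x-1}<\max\Big(1,\ \max_j\alpha_j^2A^{E-j}\Big)\le A^x .$$
For $j\ge j_i$ we have $\alpha_j^2A^{E-j}\le A^{\min(s_i,x)}$. Hence
$$|y_i-\hat y_i|\le3E\,A^{(s_i+\min(s_i,x))/2-E}.\tag{17}$$
Always $y_i\ge A^{s_i-E}$. If $x>0$, let $j$ attain the maximum above. Outside an exceptional set of at most $\gamma m$ indices, $y_i\ge A^{-j-3}\alpha_j\ge A^{-j-3}\alpha_j^2$. So outside this set,
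$$y_i\ge A^{\max(s_i,x)-E-4}.\tag{18}$$

The net points, $x$ and the exceptional set can be chosen in at most
$$(E+1)\,2^m\big(2^m(3A^E)^{3\gamma m}\big)^E=e^{O(U/E)}$$
ways. For each choice, (17) and (18) confine every nonexceptional $\theta_i$ to an interval with
$$\sqrt{n\theta_i^+}-\sqrt{n\theta_i^-}\le3E\,A^{2+(s_i-|s_i-x|)/2}.$$
For the exceptional symbols use $[0,1/m]$, and for symbol 0 use $[0,1]$. By (16),
$$R_n^*(\mathcal S)\le\frac{L}{2E}\sum_i\big(s_i-|s_i-x|\big)^++O(U/E).$$

It remains to show that the sum is at most $\rho mE$. It vanishes for $x=0$. Otherwise let $2^{-l-1}E<x\le2^{-l}E$. At most $2^l\rho m$ symbols have $s_i\ge2^{-l}E$, and each contributes $x$. A symbol with $s_i=2^{-l-1}E$ contributes $2^{-l}E-x\le x$. At most $2^{l+1}\rho m$ symbols are of these two kinds, and all others contribute zero. The sum is therefore at most
$$2^l\rho m\,x+2^l\rho m\,(2^{-l}E-x)=\rho mE.\qquad∎$$

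### 4.4 Proof of Lemma 5

The lock is a linear relaxation of the generator, in which $w$ is a Bloom filter of the seed. We use the same $r=\gamma m$ cells as before. Put
$$k=\lceil\sqrt m\rceil,\qquad\ell=4\lambda/\gamma^3,\qquad\Delta=\ell^\lambda/\gamma,$$
and let $m$ be a multiple of $\Delta$.

**The generator.** Identify $\Sigma=\mathcal G^\Delta$ with the strings of $\Delta\log_2g$ bits. Its size is at most $m^\Delta$. A seed is a word $\sigma\in\Sigma^k$. Apply $G$ separately to each bit layer of $\sigma$, and keep the first $m/\Delta$ output positions. This gives *groups* $G_\beta(\sigma)\in\mathcal G^\Delta$, which together form a vector in $\mathcal G^m$.

For uniform $\sigma$ this vector is pseudorandom, by a hybrid argument over the $O(\log m)$ layers. We may assume that each group reads exactly $\lambda$ positions of $\sigma$. Let $f_h$ be the number of groups that read position $h$, divided by $\lambda m/\Delta$. Put $\omega_h=(f_h+1/k)/2$, so that $\sum_h\omega_h=1$.

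**The filter.** For each position $h$ and letter $a\in\Sigma$, form a set $T(h,a)$ of cells by $\lceil\gamma\omega_hr\rceil$ independent uniform draws. For a set $\mathcal C$ of $\gamma r$ cells, let
$$N_h(\mathcal C)=\{a\in\Sigma:T(h,a)\cap\mathcal C=\emptyset\}.$$
The events $a\in N_h(\mathcal C)$ are independent, with probabilities at most $e^{-\gamma^2\omega_hr}$. So for large $m$,
$$\mathbf E\exp\Big(\tfrac12\gamma^2r\sum_h\omega_h\,\#N_h(\mathcal C)\Big)\le\exp\big(k\,m^\Delta e^{-\gamma^2r/(4k)}\big)\le2 .$$
Thus $\sum_h\omega_h\,\#N_h(\mathcal C)>2/\gamma^2$ has probability at most $2e^{-r}$. There are at most $2^r$ sets $\mathcal C$. We can therefore fix the sets $T(h,a)$ so that
$$\sum_hf_h\,\#N_h(\mathcal C)\le4/\gamma^2\qquad\text{for every }\mathcal C.\tag{19}$$

**The polytope.** The auxiliary variables are a distribution $\pi_h$ on $\Sigma$ for each position, and a distribution $\pi_\beta$ on $\Sigma^\lambda$ for each group. The marginals of $\pi_\beta$ must equal the $\pi_h$ of the positions that $\beta$ reads. Let $\Pi$ consist of all $(u,w)$ of the form
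$$u_\beta=\mathbf E_{\pi_\beta}G_\beta,\qquad w_c=\frac1k\sum_h\pi_h\{a:c\in T(h,a)\}.$$
This is a rational extended formulation of polynomial size. Point masses at a seed give a point whose $u$ is the output of the generator, and whose $w$ is nonzero on at most $\gamma r+k\le2\gamma r$ cells. These are the required keys.

**The lock property.** Given $(u,w)\in\Pi$, let $\mathcal C$ consist of the $\gamma r$ cells where $w$ is smallest. Put $\nu=\max_{c\in\mathcal C}w_c$ and $\alpha=\min(1,m^2\nu)$. Outside $\mathcal C$ we have $w_c\ge\nu\ge\alpha/A$. Moreover,
$$\sum_h\pi_h\big(\Sigma\setminus N_h(\mathcal C)\big)\le k\sum_{c\in\mathcal C}w_c\le m^2\nu.\tag{20}$$

Call a group *bad* if it reads a position with $\#N_h(\mathcal C)>\ell$. By (19), the fraction of bad groups is at most $4\lambda/(\gamma^2\ell)=\gamma$. For a bad group put $u'_\beta=u_\beta$.

For any other group, let $\mathcal N_\beta$ be the product of the lists $N_h(\mathcal C)$ at the positions it reads, and put $u'_\beta=\mathbf E_{\pi_\beta}[G_\beta\mathbf 1_{\mathcal N_\beta}]$. By (20), $\|u-u'\|_\infty\le\alpha$. The vector $u'_\beta$ lies in the span of at most $\ell^\lambda=\gamma\Delta$ vectors determined by $\mathcal C$.

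So $(u',w)$ lies in a subspace determined by $\mathcal C$. The bad groups, the other groups and $w$ each contribute at most $\gamma m$ to its dimension. There are at most $2^m$ choices of $\mathcal C$, so $\Pi$ is a lock. ∎
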